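\documentclass[aps,onecolumn,pre,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\sH}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Dyson Brownian motion under a critical moving boundary\\ and the persistence of the Airy$_\beta$ line ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ Dyson Brownian motions of arbitrary index $\beta\ge1$, started from the origin, below a boundary $W\sqrt\tau$ which follows the edge of the spectrum: $W=\sqrt{\beta/2}\,(2\sqrt N+sN^{-1/6})$ with $s$ bounded. We prove that the survival exponent, divided by $N^{1/3}$, converges to a positive, convex and differentiable function $\kappa(s)$. Up to bounded factors, the top line of the Airy$_\beta$ line ensemble stays below $s$ for a time $T\ge1$ with probability $T^{-\alpha}e^{-\kappa(s)T}$, where $\alpha=8\kappa'(s)^2/\beta$. We do not obtain $\kappa$ in closed form, but this relation between the two exponents is exact. Its finite $N$ version gives the exponent of Anderson's orthogonality catastrophe for a trapped Calogero gas with a hard wall at its edge: the squared overlap of the ground states with and without the wall is $N^{-\alpha/3+o(1)}$. Finally we show that $\kappa(s)\sim\beta|s|^{5/2}/(15\pi)$ as $s\to-\infty$. The proofs use no determinantal structure.
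\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A Brownian particle stays below a boundary $W\sqrt\tau$ with a probability that decays as a power of time. The exponent varies continuously with $W$, because the boundary grows at the same rate as the fluctuations of the particle \cite{Breiman,Uchiyama}. This is one of the basic examples in the theory of persistence \cite{BMS}.

The same question can be asked for interacting particles. The Dyson Brownian motion (DBM) of index $\beta\ge1$ is the solution $\lambda_1>\dots>\lambda_N$ of \cite{Dyson}
\be\label{dbm}
d\lambda_i=\frac\beta2\sum_{j\ne i}\frac{d\tau}{\lambda_i-\lambda_j}+dB_i ,
\ee
which we start from the origin. For $\beta=1,2,4$ it describes the eigenvalues of a real symmetric, Hermitian or quaternionic Brownian matrix. Its survival probability and survival exponent are
\be
S(\tau)=\Pr\big[\lambda_1(\tau')<W\sqrt{\tau'},\ \forall \tau'\in[1,\tau]\big],\qquad
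\beta_c(N,W)=-\lim_{\tau\to\infty}\frac{\ln S(\tau)}{\ln\tau}.
\ee
Gauti\'e, Le Doussal, Majumdar and Schehr \cite{GLMS} solved the case $\beta=2$ by a mapping to free fermions. At large $N$ they found a transition of order $5/2$ when the boundary meets the edge of the spectrum, and they asked for a description of the critical regime. For general $\beta$ this regime is
\be\label{crit}
W=\sqrt{\beta/2}\,\big(2\sqrt N+sN^{-1/6}\big),\qquad s=O(1).
\ee
It is related to two other problems.

\noindent(i) {\it Persistence of Airy processes.} At the edge, the DBM converges to the Airy$_\beta$ line ensemble \cite{Landon,GXZ,HZ}. We write $\cA(t)$ for its stationary top line, normalized to have local variance $2/\beta$ per unit time. For $\beta=2$ this is the Airy$_2$ process at time $t/2$. Its persistence was measured on growing interfaces by Takeuchi and Sano \cite{TS}, and Ferrari and Frings \cite{FF} evaluated it numerically from a Fredholm determinant. Ferrari and Liu \cite{FL} found the exponential decay rate, at high levels, for the Airy$_1$ process of flat growth. The latter process is also determinantal, and is not the case $\beta=1$ of $\cA$.

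\noindent(ii) {\it The Fermi edge singularity.} When a scatterer is switched on for an imaginary time $T$ in a Fermi gas, the return amplitude is expected to be an exponential times a power of $T$ \cite{ND}. The same power governs the vanishing of the overlap between the two ground states \cite{Anderson}. For free fermions see \cite{GKMO,GK} and the rigorous works cited there. For interacting gases the predictions come from bosonization and boundary conformal field theory \cite{SS,AL}. The quantum system associated with \eqref{dbm} is the Calogero gas, which is interacting unless $\beta=2$. No solution of it is known in the presence of a hard wall.

In this paper we treat the critical regime for every $\beta\ge1$. We write $a\asymp b$ if $a/b$ lies between two positive constants which depend only on $\beta$ and on an upper bound for $|s|$.

\begin{theorem}\label{T1}
Let $\beta\ge1$. There is a positive, convex and strictly decreasing function $\kappa$ on $\mathbb R$, with a locally Lipschitz derivative, such that for all $s\in\mathbb R$ and $T\ge1$
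\be\label{main}
\Pr\big[\cA(t)<s,\ \forall t\in[0,T]\big]\asymp T^{-\alpha(s)}e^{-\kappa(s)T},\qquad
\alpha(s)=\frac8\beta\,\kappa'(s)^2 .
\ee
\end{theorem}

Thus the decay is never purely exponential, and the decay rate determines its own power law correction. This is the limit of an estimate which is uniform in $N$ and in time.

\begin{theorem}\label{T2}
Let $\beta\ge1$, let $W$ be given by \eqref{crit}, and put $\kappa_N(s)=N^{-1/3}\beta_c(N,W)$. For $s$ in a bounded interval and $N$ large enough, $\kappa_N$ is differentiable, and for all $\tau\ge1$
\be\label{mainN}
S(\tau)\asymp\big[1+N^{1/3}\min(\ln\tau,1)\big]^{-8\kappa_N'(s)^2/\beta}\;\tau^{-\beta_c(N,W)} .
\ee
As $N\to\infty$, $\kappa_N\to\kappa$ and $\kappa_N'\to\kappa'$ locally uniformly.
\end{theorem}

The survival amplitude $\lim_{\tau\to\infty}\tau^{\beta_c}S(\tau)$ is the squared overlap of the Calogero ground states with and without the wall. By \eqref{mainN} it equals $N^{-\alpha(s)/3+o(1)}$. Our last result describes the two ends of the critical regime.

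\begin{theorem}\label{T3}
Let $\beta\ge1$. Then $\kappa(s)\to0$ as $s\to+\infty$, while
\be\label{tail}
\kappa(s)\sim\frac{\beta}{15\pi}|s|^{5/2},\qquad
\alpha(s)\sim\frac\beta2\Big(\frac{2}{3\pi}|s|^{3/2}\Big)^2,\qquad s\to-\infty .
\ee
\end{theorem}

For $\beta=2$ the first formula matches the singularity found in \cite{GLMS}, including its coefficient. The bracket in the second is the number of particles displaced by the wall, as the Friedel sum rule would suggest.

The value of $\alpha$ can be guessed as in \cite{SS}. If the slow fluctuations $\phi(t)$ of the edge are Gaussian with covariance $8/(\beta t^2)$, and enter only through the factor $\exp(\kappa'\int_0^T\phi)$, then averaging this factor produces $T^{-\alpha}$. Gaussian fluctuations are known for the unconditioned ensemble \cite{GZ}. Here they would be needed on an event of exponentially small probability, and the proof takes a different route. We remove the wall during a time interval and follow the survival probability as this gap widens. Its logarithmic derivative is the mean square of the drift induced by the conditioning. Convexity shows that the force exerted by the wall averages to $|\kappa'|$, and an exact identity converts this force into the profile of the drift.

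Several tools are borrowed from the theory of universality. The parabolic equation for the response of the DBM and its decay at the edge come from \cite{EY,BEY,BEYY}. Comparison of gaps is used in \cite{AH}. The observable of Section~\ref{sec:power}, followed along characteristics, is adapted from Bourgade \cite{Bourgade}. From random matrix theory we quote the equilibrium local law \cite{BMP}, the convergence to $\cA$ \cite{Landon}, and the unbounded support of the Tracy--Widom law \cite{RRV}.

Section~\ref{sec:map} maps the problem to a gas near a fixed wall. Section~\ref{sec:rough} determines the survival probability up to a power of time, and Section~\ref{sec:power} identifies the power. Section~\ref{sec:limit} treats the limits of large $N$ and large $|s|$, and Section~\ref{sec:concl} lists open problems. Two equilibrium estimates and the derivation of the exact identity are in the appendices.

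\section{Mapping to an interacting gas near a fixed wall}\label{sec:map}

\subsection{Lamperti mapping}

We apply the Lamperti transformation, as in \cite{GLMS}, together with the edge scaling and a reflection. Put
\be
n=N^{1/3},\qquad \tau=e^{t/n},\qquad x_i(t)=2n^2-\sqrt{2n/\beta}\;\lambda_i(\tau)/\sqrt\tau,\qquad w=-s .
\ee
Then $x(t)$ is the stationary solution, in $\WW=\{x_1<\dots<x_N\}$, of
\be\label{sde}
dx=\sqrt{2/\beta}\,dB-\nabla V(x)\,dt,\qquad V(x)=\sum_i\frac{(x_i-2n^2)^2}{4n}-\sum_{i<j}\ln(x_j-x_i).
\ee
For $\beta\ge1$ this equation has a unique strong solution, which stays in $\WW$ \cite[Sec.~4.3]{AGZ}. It is reversible for the log-concave probability measure $\mu\propto e^{-\beta V}dx$. Its generator is $\cL=\beta^{-1}\Delta-\nabla V\cdot\nabla$, its semigroup is $P_t$, and its Dirichlet form is $\cE(f)=\beta^{-1}\mu[|\nabla f|^2]$. We write $\PP$ for the stationary law and $\PP_{t,x}$ for the law started from $x$ at time $t$. The boundary has become a fixed wall at $w$:
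\be
S(\tau)=Z(n\ln\tau),\qquad Z(T)=\PP\big[x_1(t)>w,\ \forall t\in[0,T]\big].
\ee

Conjugation by $e^{-\beta V/2}$ turns $-\cL$ into the Calogero Hamiltonian
\be
-\frac1\beta\Delta+\frac{\beta}{16n^2}\sum_i(x_i-2n^2)^2+\Big(\frac\beta2-1\Big)\sum_{i<j}\frac1{(x_i-x_j)^2}+{\rm const},
\ee
whose spectrum is discrete. The wall raises the ground state energy by
\be\label{theta}
\theta(w)=\min\big\{\cE(f):\ \mu[f^2]=1,\ f=0\text{ on }\{x_1\le w\}\big\}.
\ee
Let $f_0\ge0$ be the minimizer and let $\nu=f_0^2\mu$. The spectral theorem gives $Z(T)\le e^{-\theta T}$ and $e^{\theta T}Z(T)\to\mu[f_0]^2$, which is the squared overlap mentioned above. In particular $\kappa_N(s)=\theta(-s)$.

We fix $w_0$ and assume that $|w|\le w_0$ and that $N$ is large. The constants $c,C$ may depend on $\beta$, on $w_0$ and on the exponent $q<\infty$ of a norm $\|\cdot\|_q$, and on nothing else. Since $w_0$ is arbitrary, each estimate can also be used with $w$ displaced by at most $1$.

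\subsection{Equilibrium positions}

The semicircle density is $\rho(y)=\pi^{-1}\sqrt{y(1-y/4n^2)}$ on $[0,4n^2]$. Define $\gamma_k\in[0,4n^2]$ by $\int_0^{\gamma_k}\rho=k$, so that $\gamma_k\asymp k^{2/3}$ and $\gamma_k-\gamma_{k-1}\le C$. Put $M(x)=1+\max_k|x_k-\gamma_k|$, and
\be
\Lambda^w_L(x)=-\ln\PP_{0,x}\big[x_1(t)>w,\ \forall t\in[1,1+L]\big],\qquad \Lambda=\Lambda_1^{w+1}.
\ee

\begin{lemma}\label{L:eq}
Under $\PP$ one has $\|\sup_{0\le t\le2}M(x(t))\|_q\le C$ and $\|\Lambda(x(0))\|_q\le C$.
\end{lemma}

This is proved in Appendix~\ref{app:eq}. By Jensen's inequality it implies $Z(1)\ge c$, and hence $\theta\le C$.

Let $\Sigma(z)=\sum_k(x_k-z)^{-1}$ and $\bar\Sigma(z)=\int\rho(y)(y-z)^{-1}dy$. If $|x_k-z|\ge1$ for all $k$, then $|y-z|\le CM|x_k-z|$ for $y\in[\gamma_{k-1},\gamma_k]$. Therefore
\be\label{rig}
\sum_k\frac1{|x_k-z|^2}+\sum_k\int_{\gamma_{k-1}}^{\gamma_k}\Big|\frac1{x_k-z}-\frac1{y-z}\Big|\rho(y)\,dy\le CM^2\int\frac{\rho(y)\,dy}{|y-z|^2}.
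\ee
For ${\rm Re}\,\omega>0$ put $z(\omega)=-4n^2\sinh^2(\omega/4n)$ and $\Gamma(\omega)=[n(e^{\omega/2n}-1)]^{-1}$. The Stieltjes transform of the semicircle is $\bar\Sigma(z(\omega))=ne^{-\omega/2n}$, and one checks directly that
\be\label{char}
z'=\bar\Sigma(z)-n+\frac z{2n},\qquad
\int\frac{\rho(y)\,dy}{(y-z(\omega))(y-z(\tilde\omega))}=\Gamma(\omega+\tilde\omega),\qquad
\Gamma'=\frac1{2z},\qquad|\Gamma(\omega)|\le\frac2{{\rm Re}\,\omega}.
\ee

\subsection{Response to a perturbation}

For $x,y\in\WW$ one has $\nabla V(x)-\nabla V(y)=\mathcal B(x-y)$, where
\be
(\mathcal Bu)_i=\frac{u_i}{2n}+\sum_{j\ne i}c_{ij}(u_i-u_j),\qquad c_{ij}=\frac1{(x_i-x_j)(y_i-y_j)}>0 .
\ee
Given two continuous paths $x,y$ in $\WW$, let $\cU(t',t)$, $t'\ge t$, be the propagator of $\dot u=-\mathcal Bu$, and let $p(t',t)$ be its first row. If $x$ and $y$ are driven by the same noise, and $x$ has an additional drift $a$, then $u=x-y$ satisfies
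\be\label{duhamel}
u(t')=\cU(t',t_0)u(t_0)+\int_{t_0}^{t'}\cU(t',t)a(t)\,dt .
\ee
The perturbations of interest lie in the cone $\cK=\{u_1\ge u_2\ge\dots\ge u_N\ge0\}$.

\begin{lemma}\label{L:resp}
{\rm(a)} The entries of $\cU(t',t)$ are nonnegative, and its rows and columns sum to $e^{-(t'-t)/2n}$. Both $\cU$ and its transpose preserve $\cK$. In particular $p\in\cK$.

{\rm(b)} Suppose that the gaps of $x$ and of $y$ are bounded by the corresponding gaps of a stationary solution $\bar x$. Then there is a random variable $K=K(t',t)$ with $\|K\|_q\le C$ such that
\be\label{nash}
p_k(t',t)\le\min\Big(\frac1k,\frac K{(1+t'-t)^3}\Big),\qquad|p(t',t)|^2\le\frac{Ke^{-(t'-t)/2n}}{(1+t'-t)^3}.
\ee

{\rm(c)} Bounded continuous increasing functionals of the path are positively correlated under $\PP_{t,x}$ and under $\PP$.

{\rm(d)} If $U\ge0$ is convex and nonincreasing and $I\subset[t,\infty)$ is bounded, then $\EE_{t,x}\exp[-\int_IU(x_1(t')-h(t'))dt']$ is jointly log-concave in $x$ and in the bounded function $h$.
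\end{lemma}

\begin{proof}
(a) The matrix $(2n)^{-1}-\mathcal B$ generates a symmetric Markov chain, which gives the first statement. On the face $u_i=u_{i+1}$ of $\cK$,
\[
\dot u_i-\dot u_{i+1}=\sum_{j\ne i,i+1}(c_{ij}-c_{i+1,j})(u_j-u_i)\ge0,
\]
since both factors are nonnegative for $j<i$ and nonpositive for $j>i+1$. So $\cK$ is preserved. The transpose is the propagator for the time-reversed paths.

(b) The vector $p\in\cK$ has total mass at most $1$, so $p_k\le1/k$. As a function of $t'-t$, with $t'$ fixed, it solves $\dot p=-\mathcal Bp$. We have $c_{1j}\ge cM^{-2}j^{-4/3}$ with $M=M(\bar x)$, and $p_j\le p_1/2$ for $j\ge2/p_1$. Keeping only the terms $2/p_1\le j\le4/p_1$ gives $\dot p_1\le-cM^{-2}p_1^{4/3}$. If $4/p_1>N$, the term $-p_1/2n$ gives the same bound. Thus $p_1\le(1+c\int_t^{t'}M^{-2})^{-3}$. By Jensen's inequality we may take for $K$ a constant times the cube of the time average of $M^2$. Finally, $p_k\le p_1$ and $|p|^2\le p_1\sum_kp_k$.

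(c), (d) Replace $B$ by its piecewise linear interpolation on a grid. The solution stays in $\WW$, because $dV/dt\le|\dot B|^2/2\beta$. It converges almost surely, locally uniformly, as the mesh tends to zero, because the noise is additive and the drift is locally Lipschitz. By \eqref{duhamel} and (a) the path is increasing in the initial point and in the independent Gaussian increments. Harris' inequality gives (c) for $\PP_{t,x}$, and $t\to-\infty$ gives it for $\PP$.

Now let $x,y$ be the solutions for two choices of initial point and increments, and let $\hat x$ be the solution for the averaged data. Then $\hat x-\frac{x+y}2$ is given by \eqref{duhamel}, for the pair of paths $(\hat x,\frac{x+y}2)$, with zero initial value and
\[
a=\tfrac12\nabla V(x)+\tfrac12\nabla V(y)-\nabla V\big(\tfrac{x+y}2\big).
\]
For $p\in\cK$, the function $p\cdot\nabla V$ is an affine function plus $\sum_{i<j}(p_i-p_j)/(x_j-x_i)$, so it is convex. Hence $p\cdot a\ge0$ and $\hat x_1\ge\frac12(x_1+y_1)$. In other words, $x_1(t')$ is a concave function of the initial point and the increments. Pr\'ekopa's theorem now gives (d).
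\end{proof}

\section{The survival probability up to a power of time}\label{sec:rough}

\subsection{The conditioned process}

We soften the wall, replacing it by the potential
\be
U(y)=\delta^{-1}\big[(1+(w-y)_+^4)^{1/4}-1\big].
\ee
It is convex, nonincreasing and Lipschitz, vanishes for $y\ge w$, and satisfies $|y-w|\,|U'(y)|\le4U(y)$. Let the wall be present during a finite union $I$ of bounded time intervals, and set
\be
Z_I=\EE\,e^{-\int_IU(x_1(t))dt},\qquad d\QQ^I=Z_I^{-1}e^{-\int_IU(x_1(t))dt}\,d\PP .
\ee
As $\delta\to0$ the weight decreases almost surely to the indicator of survival during $I$. In particular Lemma~\ref{L:resp}(c) applies to survival events. By Lemma~\ref{L:resp}(d) and Pr\'ekopa's theorem, $-\ln Z(T)$ and $\theta$ are convex in $w$. Recall that our constants do not depend on $\delta$ or $I$. We write $\QQ=\QQ^I$ both for the measure and for its expectation, and $\QQ_{t,x}$ for the law of the future given $x(t)=x$.

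Let $H^\pm(t,x)$ be the $\PP$-expectation, given $x(t)=x$, of the part of the weight after ($+$) or before ($-$) time $t$. Put $\xi^\pm=\nabla\ln H^\pm$ and $\xi=\xi^+$. The law of $x(t)$ under $\QQ$ is $H^+H^-\mu/Z_I$, which is log-concave. Under $\QQ$ the process solves \eqref{sde} with the additional drift $2\xi/\beta$, and the reversed process has the additional drift $2\xi^-/\beta$. The force exerted by the wall is $F(t)=-U'(x_1(t))\ge0$, and we write $F(J)=\int_JF(t)dt$. Differentiating the weight with respect to the initial point gives
\be\label{rep}
\xi(t,x)=\QQ_{t,x}\int_{I\cap[t,\infty)}F(t')\,p(t',t)\,dt' ,
\ee
where $p$ refers to the pair of paths $(x,x)$. Hence $\xi\in\cK$, and $\xi$ is bounded for fixed $\delta$ and $I$.

Call the law of a random point $x\in\WW$ {\it compressed} if it can be coupled with $\bar x\sim\mu$ so that $x-\bar x\in\cK$. Then $x\ge\bar x$, and every gap of $x$ is at most the corresponding gap of $\bar x$. If we let $x$ evolve with an additional drift in $\cK$, and $\bar x$ with the same noise and no additional drift, this relation persists by \eqref{duhamel}. So \eqref{nash} is available along the evolution. Also, the functions $\Lambda_L^w$ are decreasing, so their moments under a compressed law are at most their moments under $\mu$.

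The law of $x(t)$ under $\QQ$ is compressed. Indeed, start an independent $\bar x\sim\mu$ at time $t_0$. In \eqref{duhamel} the integral lies in $\cK$, and the first term tends to zero in mean as $t_0\to-\infty$. A weak limit gives the coupling. Repeating the argument from a compressed coupling at $t_0$, and using \eqref{nash}, we find
\be\label{shift}
0\le\QQ[x_1(t)]-\mu[x_1]\le C\int_{-\infty}^t\frac{\QQ[|\xi(t')|^2]^{1/2}}{(1+t-t')^{3/2}}\,dt' .
\ee
Here and below $\xi(t)$ stands for $\xi(t,x(t))$.

\subsection{Bounds on the force and on the drift}

Let $J\subset I\cap[a,\infty)$ be a finite union of intervals. Move the wall to $w+h$ during $J$, and let $R_h(x)$ be the resulting value of $H^+(a,x)$, divided by its value when the wall is absent during $J$. By Lemma~\ref{L:resp}(c) and (d),
\be\label{force}
\PP_{a,x}[x_1>w+h\text{ on }J]\le R_h(x)\le1,\qquad h\,\QQ_{a,x}[F(J)]\le\ln R_0(x)-\ln R_h(x).
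\ee
The second inequality says that the concave function $h\mapsto\ln R_h$ lies below its tangent at $0$. With $h=1$ we obtain $\QQ_{a,x}[F(J)]\le\Lambda(x)$ whenever $J\subset[a+1,a+2]$.

\begin{lemma}\label{L:drift}
Let $r,T\ge1$ and $I\cap(t,\infty)\subset[t+r,t+r+T]$. If $x$ has a compressed law, then
\be
\big\||\xi(t,x)|\big\|_q\le Cr^{-1/2}\min(1,T/r)\,e^{-r/4n},\qquad\|\xi_k(t,x)\|_q\le\frac C{r^2+k^{2/3}} .
\ee
\end{lemma}

\begin{proof}
For $v\in\cK$, the number $v\cdot p(t',t)$ is the largest coordinate of $\cU(t',t)v$, so it is nonincreasing in $t'$. Put $t_j=t+r-1+j$, and split \eqref{rep} into the intervals $[t_j+1,t_j+2]$. The Markov property at $t_j$ gives
\[
v\cdot\xi(t,x)\le\sum_{0\le j<T}\QQ_{t,x}\big[\Lambda(x(t_j))\;v\cdot p(t_j,t)\big].
\]
Take first $v=\xi(t,x)$, and then for $v$ the indicator of the first $k$ coordinates, for which $v\cdot\xi\ge k\xi_k$. By Lemma~\ref{L:eq}, \eqref{nash} and H\"older's inequality, the two norms are bounded by
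\[
C\sum_{0\le j<T}(r+j)^{-3/2}e^{-r/4n}\qquad\text{and}\qquad C\sum_{j\ge0}\min\big(k^{-1},(r+j)^{-3}\big).\qedhere
\]
\end{proof}

Let $\xi'$ be the drift associated with $I\setminus J$. The relative entropy of $\QQ^I_{a,x}$ with respect to $\QQ^{I\setminus J}_{a,x}$ can be computed from the weights or from Girsanov's theorem. Equating the two expressions and averaging over $x(a)$ gives
\be\label{entropy}
\QQ\int_a^\infty\Big(\frac1\beta|\xi-\xi'|^2+\one_JU\Big)dt=-\QQ[\ln R_0(x(a))]\le\ln\frac{Z_{I\setminus J}}{Z_I}\le-\ln Z_J .
\ee
The inequalities follow from Jensen's inequality, since $\QQ[1/R_0(x(a))]=Z_{I\setminus J}/Z_I$, and from Lemma~\ref{L:resp}(c).

\begin{lemma}\label{L:local}
For all $I$ and $t$,
\be
\QQ\int_t^{t+1}\big(|\xi^+|^2+|\xi^-|^2+\one_IU\big)dt'\le C,\qquad\|M(x(t))\|_{L^q(\QQ)}\le C .
\ee
The measure $\nu$ is compressed, and $\|M\|_{L^q(\nu)}\le C$.
\end{lemma}

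\begin{proof}
Apply \eqref{entropy} with $J=I\cap[t,t+2]$, for which $Z_J\ge Z(1)^2\ge c$. On $[t,t+1]$ the drift $\xi'$ is bounded in $L^2(\QQ)$ by Lemma~\ref{L:drift}. This and time reversal give the first bound. Then \eqref{shift} and the compressed coupling give $\QQ|x_1(t)|\le C$. The law of $x_1(t)$ is log-concave, so all its moments are controlled by the first (Borell's lemma). In the coupling, $M(x)\le M(\bar x)+x_1-\bar x_1$, which gives the second bound. Finally, $\nu$ is the weak limit of the law of $x(0)$ under $\QQ^{[-T,T]}$ as $\delta\to0$ and then $T\to\infty$.
\end{proof}

\subsection{Opening a gap in the wall}

Let $\mathcal C(T)=\ln Z(2T)-2\ln Z(T)\ge0$. A telescoping sum gives
\be\label{dyadic}
\ln Z(T)+\theta T=-\sum_{j\ge0}2^{-j-1}\,\mathcal C(2^jT).
\ee
To compute $\mathcal C(T)$ we pull the two halves of the wall apart. Put
\be
I_r=[-r-T,-r]\cup[r,r+T],\qquad\varphi(x)=\EE_{0,x}\,e^{-\int_0^TU(x_1(t))dt}.
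\ee
By reversibility $Z_{I_r}=\mu[(P_r\varphi)^2]$. Hence $\partial_r\ln Z_{I_r}=-\frac2\beta\QQ^{I_r}|\xi(0)|^2$, and $Z_{I_r}\to Z_{[0,T]}^2$ as $r\to\infty$. Moreover $Z_{I_0}\ge Z_{I_1}\ge Z_{[0,2T+2]}\ge cZ_{I_0}$ by Lemma~\ref{L:resp}(c). So for $\delta$ small enough, depending on $N$, $w$ and $T$,
\be\label{gap}
\mathcal C(T)=\frac2\beta\int_1^\infty\QQ^{I_r}|\xi(0)|^2\,dr+O(1).
\ee

\begin{lemma}\label{L:log}
For $T\ge1$ one has $0\le-\ln Z(T)-\theta T\le C\ln(2+T)$ and $\mu[(\Lambda_T^w-\theta T)_+]\le C\ln(2+T)$.
\end{lemma}

\begin{proof}
Lemma~\ref{L:drift} and \eqref{gap} give $\mathcal C(T)\le C\ln(2+T)$, and \eqref{dyadic} gives the first claim. Applying Lemma~\ref{L:drift} with $x\sim\mu$, we also have
\[
\ln\mu[\varphi]-\mu[\ln P_1\varphi]=\frac1\beta\int_1^\infty\mu\big[|\nabla\ln P_r\varphi|^2\big]dr\le C\ln(2+T).
\]
As $\delta\to0$ this yields $\mu[\Lambda_T^w-\theta T]\le C\ln(2+T)$. The negative part of $\Lambda_T^w-\theta T$ is at most $e^{\theta T-\Lambda_T^w}$, whose mean is $e^{\theta T}Z(T)\le1$.
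\end{proof}

\subsection{Regularity of the decay rate}

Let $\Theta$ be a smooth increasing map, applied to each coordinate. Define the transport $\tilde f$ of a function $f$ by $\tilde f(\Theta x)=f(x)e^{\Phi(x)}$, where $\Phi=\frac\beta2[V(\Theta x)-V(x)]-\frac12\sum_i\ln\Theta'(x_i)$. A change of variables gives
\be\label{transport}
\mu[\tilde f^2]=\mu[f^2],\qquad\cE(\tilde f)=\frac1\beta\sum_i\mu\Big[\frac{(\partial_if+f\partial_i\Phi)^2}{\Theta'(x_i)^2}\Big].
\ee

\begin{lemma}\label{L:reg}
The function $\theta$ is differentiable, $0\le\theta'\le C$, and $0\le\theta(w+h)-\theta(w)-h\theta'(w)\le Ch^2$ for $|h|\le1$.
\end{lemma}

\begin{proof}
Since $\theta$ is convex, nondecreasing and locally bounded, it suffices to treat $|h|\le\frac12$. Transport $f_0$ by $\Theta(y)=y+hv(y)$, where $v(y)=(y-w+1)^{-1}$. This maps $[w,\infty)$ onto $[w+h,\infty)$. With $v_i=v(x_i)\in(0,1]$,
\[
\partial_i\Phi=-\frac\beta2hv_i^2\Big[\sum_{j\ne i}\frac{v_j}{1-hv_iv_j}-n+\frac{w-1+hv_i}{2n}\Big]-\frac{hv_i^3}{1-hv_i^2}.
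\]
For $z=-w_0-1$ we have $|v_j-(x_j-z)^{-1}|\le C(x_j-z)^{-2}$ and $\bar\Sigma(z)=n+O(1)$. So \eqref{rig} gives $|\sum_jv_j-n|+\sum_jv_j^2\le CM^2$. Hence $\partial_i\Phi$ and its first two derivatives in $h$ are bounded by $CM^2v_i^2$. By Lemma~\ref{L:local}, the second derivative of $\cE(\tilde f_0)$ in $h$ is bounded. Thus $\theta(w+h)\le\theta(w)+bh+Ch^2$ for some number $b$. Convexity forces $\theta$ to be differentiable at $w$, with $\theta'(w)=b$.
\end{proof}

\section{The exact power}\label{sec:power}

Let $\theta^\delta$ be the minimum of $\cE(f)+\mu[U(x_1)f^2]$ over $\mu[f^2]=1$. Since the spectrum is discrete, $\theta^\delta$ increases to $\theta$ as $\delta\to0$. From now on $\delta$ is so small that \eqref{gap} holds and $\theta^\delta\ge\theta-1/n$.

\subsection{The force exerted by the wall}

The next lemma says that the expected force averages to $\theta'$, even when the past is known.

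\begin{lemma}\label{L:force}
If $J=[a+1,a+1+L]\subset I$ and $1\le L\le n$, then
\be
\QQ\,\big|\QQ_{a,x(a)}[F(J)]-\theta'L\big|\le CL^{5/6}.
\ee
\end{lemma}

\begin{proof}
For $L\le3$ this follows from \eqref{force} with $h=1$ and Lemma~\ref{L:log}. Let $L>3$ and $J^\circ=[a+2,a+L]$, and put
\[
A^\pm=\QQ\int_{J^\circ}\big(\beta^{-1}|\xi^\pm|^2+U\big)dt,\qquad\Upsilon=\ln R_0(x(a))+\theta L .
\]
The trial function $f=\sqrt{H^+H^-/Z_I}$ shows that $\QQ[\frac1{4\beta}|\xi^++\xi^-|^2+U]\ge\theta^\delta$ at each time. Hence
\[
A^++A^-\ge2\theta L-C .
\]
Lemma~\ref{L:drift} gives $\QQ\int_{J^\circ}|\xi'|^2dt\le C\ln L$. The right side of \eqref{entropy} is at most $\theta L+C\ln L$, by Lemma~\ref{L:log}. The triangle inequality in $L^2$ and \eqref{entropy} therefore give
\[
A^+\le-\QQ[\ln R_0(x(a))]+CL^{2/3},\qquad A^-\le\theta L+CL^{2/3},
\]
the second by time reversal. The three inequalities imply $\QQ[\Upsilon]\le CL^{2/3}$. On the other hand $-\Upsilon\le\Lambda_L^w(x(a))-\theta L$ by \eqref{force}. Since the law of $x(a)$ is compressed, Lemma~\ref{L:log} gives $\QQ|\Upsilon|\le CL^{2/3}$.

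By \eqref{force} and Lemma~\ref{L:reg}, for $|h|\le1$,
\[
h\big(\QQ_{a,x(a)}[F(J)]-\theta'L\big)\le|\Upsilon|+\big(\Lambda_L^{w+h}(x(a))-\theta(w+h)L\big)_++Ch^2L .
\]
Take $h=\pm L^{-1/6}$. In both cases the right side has mean at most $CL^{2/3}$.
\end{proof}

\subsection{Stieltjes transform of the drift}

In the rest of this section $I=I_r$, $\ell=\min(T,n)$ and $1\le r\le\ell$.

\begin{lemma}\label{L:ward}
Let $r\ge C$ and $\omega=\omega_1-i\omega_2$, with $\omega_1,\omega_2\ge r^{9/10}$ and $\omega_2\le n$. Then
\be
\QQ\,\Big|\sum_k\frac{\xi_k(0)}{x_k(0)-z(\omega)}-2\theta'\,\Gamma(\omega+r)\Big|\le C\Big(r^{-13/12}+\frac1T\Big).
\ee
\end{lemma}

\begin{proof}
Put $z_t=z(\omega+t)$ and $v_t(y)=(y-z_t)^{-1}$, and write $v_i=v_t(x_i)$. The imaginary part of $z_t$ is
\[
\eta_t=2n^2\sinh\frac{\omega_1+t}{2n}\,\sin\frac{\omega_2}{2n}\ge c(\omega_1+t)\omega_2\ge1 .
\]
Let $G=G(x(0))$ be a smooth compactly supported complex function with $|G|\le1$, and let $g(t,x)=\QQ[G\,|\,x(t)=x]$. Since $g(t,x(t))$ is a martingale in reversed time, $\frac2\beta\QQ\int_0^\infty|\nabla g|^2dt\le1$. In Appendix~\ref{app:ward} we derive the exact identity
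\be\label{ward}
\QQ\Big[G\sum_k\frac{\xi_k(0)}{x_k(0)-z_0}\Big]
=\int_0^{r+T}\QQ\Big[G\,\one_IFv_1-\frac2\beta\sum_iv_i^2\,\xi_i\,(\partial_ig+g\xi_i^-)-G\,\zeta\cdot\xi\Big]dt ,
\ee
where
\be\label{zeta}
\zeta_i=v_i^2\big[\bar\Sigma(z_t)-\Sigma(z_t)+(1-2/\beta)v_i\big].
\ee
We estimate the three terms on unit time intervals, using Lemma~\ref{L:local} and the Cauchy--Schwarz inequality.

The second term contributes at most $C\sum_{j\ge0}\eta_j^{-2}\le Cr^{-2}$.

For the third term, \eqref{char} gives $\int\rho(y)|y-z_t|^{-2}dy\le(\omega_1+t)^{-1}$. By \eqref{rig}, both $|\Sigma-\bar\Sigma|$ and $\sum_i|v_i|^2$ are then at most $CM^2/(\omega_1+t)$. So $|\zeta|\le CM^3(\omega_1+t)^{-3/2}\eta_t^{-1}$, and the contribution is at most $C\omega_1^{-3/2}\omega_2^{-1}\le Cr^{-2}$.

In the first term, $F\,|v_t(x_1)-v_t(w)|\le4U\eta_t^{-2}$. So we may replace $v_1$ by the deterministic number $v_t(w)$, at a cost $Cr^{-2}$. For $t\ge r$ the explicit form of $z$ gives
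\[
|1/z_t|\le Ct^{-2},\qquad|\partial_t(1/z_t)|\le Ct^{-3},\qquad v_t(w)=-1/z_t+O(t^{-4}).
\]
Divide $[r,r+T]$ into intervals $J$ of a common length $L\in[\sqrt r,2\sqrt r]$. On each of them $a=\min J-1\ge0$, so Lemma~\ref{L:force} and the Markov property give $\QQ[GF(J)]=\QQ[G]\theta'L+O(L^{5/6})$ and $\QQ[F(J)]\le CL$. Hence the first term equals
\[
-\QQ[G]\,\theta'\int_r^{r+T}\frac{dt}{z_t}+O\big(Lr^{-2}+L^{-1/6}r^{-1}\big)
=2\theta'\,\QQ[G]\big(\Gamma(\omega+r)-\Gamma(\omega+r+T)\big)+O(r^{-13/12}).
\]
We have $|\Gamma(\omega+r+T)|\le2/T$. Taking the supremum over $G$ proves the lemma.
\end{proof}

\subsection{Profile of the drift}

Define $\Xi(y)=\xi_k(0)$ for $\gamma_{k-1}<y\le\gamma_k$, so that $|\xi(0)|^2=\int\Xi^2\rho$. By \eqref{char}, the main term in Lemma~\ref{L:ward} is the Stieltjes transform of $\bar\Xi\rho$, where
\be
\bar\Xi(y)=\frac{2\theta'}{y-z(r)} .
\ee
Thus a wall which will appear after a time $r$ acts like a point charge at $z(r)\simeq-r^2/4$.

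\begin{lemma}\label{L:profile}
Put $\varepsilon=(r^{-1/12}+r/\ell)^{1/3}$. Then $\big|r\,\QQ|\xi(0)|^2-4\theta'^2\big|\le C\varepsilon^{1/4}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:drift} we may assume that $\varepsilon$ is small, and we have
\be\label{env}
\|\Xi(y)\|_q+\bar\Xi(y)\le\frac C{r^2+y}.
\ee
Let $D=(\Xi-\bar\Xi)\rho$, extended by zero to $\mathbb R$. Put $X=r^2/\varepsilon$ and $\eta=\varepsilon^3r^2$, and note that $X\le\varepsilon^5n^2$. For $0\le E\le X$ we can write $E+i\eta=z(\omega_1-i\omega_2)$, with $\omega_1,\omega_2\le C\sqrt X$ and $\omega_1\omega_2\asymp\eta$. Then $\omega_1,\omega_2\ge c\varepsilon^{7/2}r\ge r^{9/10}$, so Lemma~\ref{L:ward} applies. By \eqref{rig}, the sum in that lemma differs from the Stieltjes transform of $\Xi\rho$ by at most $C\xi_1M^2$. Hence
\[
\QQ\,\Big|\int\frac{D(y)\,dy}{y-E-i\eta}\Big|\le\frac{C\varepsilon^3}r,\qquad0\le E\le X .
\]
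The imaginary part of this integral is $\pi(\mathsf P_\eta*D)(E)$, where $\mathsf P_\eta$ is the Poisson kernel.

To remove the convolution we use monotonicity. Each of $\Xi\rho$ and $\bar\Xi\rho$ is $\sqrt y$ times a nonincreasing function. So the total variation $\mathcal V$ of $D$ is at most $C\int_0^{4n^2}(\Xi+\bar\Xi)y^{-1/2}dy$, and $\QQ[\mathcal V]\le C/r$ by \eqref{env}. Moreover,
\[
\int_0^X|D-\mathsf P_\eta*D|\le\mathcal V\int\mathsf P_\eta(y)\min(|y|,2X)\,dy\le C\mathcal V\sqrt{\eta X}.
\]
It follows that $Y=\int_0^X|D|$ satisfies $\QQ[Y]\le C\varepsilon r$.

By \eqref{env} we also have $\|Y\|_2\le C\sqrt X$, and $A=\xi_1+\bar\Xi(0)$ satisfies $\|A\|_4\le Cr^{-2}$. Therefore
\[
\QQ\int_0^X|\Xi^2-\bar\Xi^2|\rho\le\QQ[AY]\le\QQ[Y]^{1/2}\,\QQ[A^2Y]^{1/2}\le C\varepsilon^{1/4}/r .
\]
The region $y>X$ contributes at most $CX^{-1/2}=C\varepsilon^{1/2}/r$, again by \eqref{env}. Finally,
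\[
\int\bar\Xi^2\rho=4\theta'^2\,\Gamma(2r)=4\theta'^2/r+O(1/n).\qedhere
\]
\end{proof}

We insert this in \eqref{gap}. The error is integrable, $\int_1^\ell\varepsilon^{1/4}dr/r\le C$, and the range $r>\ell$ contributes $O(1)$ by Lemma~\ref{L:drift}. So $\mathcal C(T)=\frac8\beta\theta'^2\ln\min(T,n)+O(1)$ for $T\ge1$. By \eqref{dyadic}, and since $Z(1)\ge c$,
\be\label{final}
Z(T)\asymp\big[1+\min(T,n)\big]^{-8\theta'(w)^2/\beta}\,e^{-\theta(w)T},\qquad T\ge0 .
\ee
This is \eqref{mainN}.

\section{The limit of large $N$}\label{sec:limit}

\subsection{The Airy$_\beta$ line ensemble}

We now write $Z_N$ and $\theta_N$. By \cite[Thm.~1.2]{Landon}, the process $-x_1(t)$ converges in law to $\cA(t)$, uniformly on compact time intervals. The functions $-\ln Z_N(T)$ are convex in $w$ and locally bounded uniformly in $N$, hence locally equicontinuous. So $Z_N(T)$ converges to the left side of \eqref{main} for every $w=-s$.

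Lemma~\ref{L:log} gives $|\theta_N+T^{-1}\ln Z_N(T)|\le CT^{-1}\ln(2+T)$. Letting $N\to\infty$ and then $T\to\infty$ shows that $\theta_N(w)$ converges. We call the limit $\kappa(-w)$. It is convex and nonincreasing in $s$. By Lemma~\ref{L:reg} the derivatives $\theta_N'$ are locally Lipschitz uniformly in $N$, so they converge locally uniformly as well. This completes the proof of Theorem~\ref{T2}, and \eqref{main} is the limit of \eqref{final}.

It remains to show that $\kappa>0$. Take $I=J=[0,T]$ in \eqref{entropy} and let $a\to-\infty$. This gives $\QQ\int_{\mathbb R}|\xi|^2dt\le-\beta\ln Z_N(T)$. The compressed coupling gives
\[
\QQ[x_1(t)]-\mu[x_1]\ge\mu[(w-x_1)_+]-\QQ[(w-x_1(t))_+].
\]
Integrate over $t\in[0,T]$ and use \eqref{shift} with Young's inequality. The last term vanishes as $\delta\to0$, and we get $T\mu[(w-x_1)_+]\le C\sqrt{-T\ln Z_N(T)}$. Letting $T\to\infty$ and then $N\to\infty$ yields
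\be
\kappa(s)\ge c\,\big(\EE[(\cA(0)-s)_+]\big)^2 .
\ee
This is positive, because the Tracy--Widom law of $\cA(0)$ is unbounded above \cite{RRV}. Also $\kappa(s)\le-\ln\Pr[\max_{[0,1]}\cA<s]\to0$ as $s\to+\infty$. A positive convex function which tends to zero at $+\infty$ has a strictly negative derivative. This proves Theorem~\ref{T1} and the first claim of Theorem~\ref{T3}.

\subsection{Large negative $s$}

In this subsection the constants do not depend on $w=-s\to+\infty$, but they may depend on the trial profiles. Let $\rho_0(y)=\pi^{-1}\sqrt{y_+}$ and $\sH m(y)={\rm p.v.}\int m(y')(y-y')^{-1}dy'$. For bounded $m$ with compact support in $[0,\infty)$,
\be\label{hilbert}
\int(\sH m)^2m=\frac{\pi^2}3\int m^3,\qquad\int(\sH m)^2\rho_0=\pi^2\int m^2\rho_0 .
\ee
To see this, integrate around $[0,\infty)$ the cube of the Stieltjes transform of $m$, and its square times $\sqrt{-z}$.

{\it Lower bound.} Let $m(y)=\sqrt w\,m_1(y/w)$, where $m_1\ge0$ is smooth with compact support in $(0,1)$. On $\{x_1>w\}$ define the vector field $v_i=\int m(y)(x_i-y)^{-1}dy$. Expand $\mu[|\nabla f_0-vf_0|^2]\ge0$ and integrate by parts. Since ${\rm div}\,v\le0$, this gives
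\[
\theta_N\ge\nu\big[v\cdot\nabla V-\beta^{-1}|v|^2\big].
\]
With $\hat\Sigma(y)=\Sigma(y)-n+y/2n$, direct computation gives
\begin{align*}
v\cdot\nabla V&=\frac12\int m(y)\Big[\hat\Sigma(y)^2+y-\frac{y^2}{4n^2}-\Sigma'(y)\Big]dy,\\
|v|^2&=\iint m(y)m(y')\frac{\Sigma(y)-\Sigma(y')}{y-y'}\,dy\,dy'\le2\int m\,\hat\Sigma\,\sH m .
\end{align*}
Since $\nu$ is compressed, $x_i-y\ge c\max(1,\bar x_i)$ for $y$ in the support of $m$. So $\nu[\Sigma'(y)]\le C$ by Lemma~\ref{L:eq}. We complete the square in $\hat\Sigma$, use \eqref{hilbert}, and let $N\to\infty$ and then $w\to\infty$:
\[
\liminf_{w\to\infty}\frac{\kappa(-w)}{w^{5/2}}\ge\int_0^1\Big(\frac y2\,m_1-\frac{2\pi^2}{3\beta^2}\,m_1^3\Big)dy .
\]
As $m_1$ approaches $\frac\beta2\rho_0\one_{[0,1]}$ in $L^3$, the right side tends to $\beta/15\pi$.

{\it Upper bound.} Let $\Theta_1$ be a smooth increasing diffeomorphism of $\mathbb R$, with $\Theta_1(0)>1$ and $\Theta_1(y)=y$ for large positive $y$. Choose $b>0$ with $\Theta_1(-2b)>1$. Let $f$ be the function of $x_1$ which equals $0$ below $-2bw$, equals $1$ above $-bw$, and is linear in between. Then $\mu[f^2]\to1$ and $\cE(f)\to0$ as $w\to\infty$, uniformly in $N$. The transport of $f$ by $\Theta(y)=w\Theta_1(y/w)$ is, after normalization, a trial function in \eqref{theta}. In \eqref{transport} we have
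\be\label{dPhi}
\frac{\partial_i\Phi}{\Theta'(x_i)}=\frac\beta2\Big[\frac{\Theta(x_i)-2n^2}{2n}-\frac{x_i-2n^2}{2n\Theta'(x_i)}-\sum_{j\ne i}\mathsf k(x_i,x_j)\Big]-\frac{\Theta''(x_i)}{2\Theta'(x_i)^2},
\ee
where $\mathsf k(y,y')=[\Theta(y)-\Theta(y')]^{-1}-[\Theta'(y)(y-y')]^{-1}$. On $[-2bw,\infty)^2$ this kernel is smooth on the scale $w$, vanishes when both arguments exceed $Cw$, and satisfies $|\partial_{y'}\mathsf k|\le C(w+|y|+|y'|)^{-2}$.

Let $\psi(y)$ be the bracket in \eqref{dPhi}, with $x_i$ replaced by $y$ and the sum replaced by $\int\mathsf k(y,y')\rho(y')dy'$. For $|y|\le Cw$ we have
\[
\mathsf k(y,y')=\frac{1/\Theta'(y)-1}{y'+w}+O\Big(\frac w{(y'+w)^2}\Big),\qquad y'\ge0,
\]
and a derivative in $y$ gains a factor $1/w$. Since $\bar\Sigma(-w)=n+O(\sqrt w)$, the terms of order $n$ in $\psi$ cancel. For larger $y$ only $y'\le Cw$ contributes. In both cases $|\psi'(y)|\le Cw^{3/2}(w+|y|)^{-2}$ for large $N$. Consequently, for $y\in[\gamma_{i-1},\gamma_i]$, the expression \eqref{dPhi} differs from $\frac\beta2\psi(y)$ by at most $CM^Cw^{3/2}(w+y)^{-2}$. The squares of these errors sum to $O(w^{1/2})$ in mean.

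On $[0,4n^2]$ one has $\sH\rho(y)=(y-2n^2)/2n$. Hence $\psi(y)=\sH(\rho-\Theta_*\rho)(\Theta(y))$ there, where $\Theta_*\rho$ is the image of $\rho$. Letting $N\to\infty$ and then $w\to\infty$,
\be\label{upper}
\limsup_{w\to\infty}\frac{\kappa(-w)}{w^{5/2}}\le\frac\beta4\int\big[\sH(\rho_0-\tilde\rho)\big]^2\tilde\rho,\qquad\tilde\rho=(\Theta_1)_*\rho_0 .
\ee
The right side is continuous for $L^3$ convergence of $\tilde\rho-\rho_0$ with supports in a fixed compact set. By monotone rearrangement, $\tilde\rho$ can be any density which coincides with a translate of $\rho_0$ near a left endpoint larger than $1$, is smooth and positive beyond it, equals $\rho_0$ far away, and satisfies $\int(\tilde\rho-\rho_0)=0$. So we may take $\tilde\rho=\rho_0-m+m_R$ in \eqref{upper}, where $m=\rho_0\one_{[0,1]}$ and $m_R$ is the uniform density of the same mass on $[R,2R]$. By scaling $\int(\sH m_R)^2\rho_0=O(R^{-1/2})$. As $R\to\infty$, \eqref{hilbert} shows that the bound tends to
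\[
\frac\beta4\int(\sH m)^2(\rho_0-m)=\frac\beta4\cdot\frac{2\pi^2}3\int m^3=\frac\beta{15\pi}.
\]
This proves the first formula in \eqref{tail}. By convexity it can be differentiated, which gives the second and completes the proof of Theorem~\ref{T3}.

\section{Conclusion}\label{sec:concl}

For every $\beta\ge1$, a single function $\kappa$ describes the DBM under a critical square-root boundary. It is the scaling limit of the survival exponent and the persistence exponent of the top line of the Airy$_\beta$ line ensemble. Its slope is the mean force exerted by the wall, and this force fixes both the power law correction and the orthogonality exponent.

Some questions remain. We have shown that the prefactor in \eqref{main} stays between two positive constants, but not that it converges. For $\beta<1$ the particles collide, and our proof does not cover this case. We have characterized $\kappa$ as a limit of ground state energies, and we do not know whether it has a closed form for some $\beta\ne2$. Finally, a pair of boundaries would push the gas in two directions, so that the drift would leave the cone $\cK$. A replacement for this monotonicity would be needed to treat that problem.

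\appendix

\section{Proof of Lemma~\ref{L:eq}}\label{app:eq}

\subsection{Moments of $M$}

In our units, Theorem~1.1 and Remark~1.3 of \cite{BMP} state that, for some $\eta_0>0$,
\[
\|\Sigma(E+i\eta)-\bar\Sigma(E+i\eta)\|_{L^q(\mu)}\le C/\eta,\qquad0\le E\le4n^2,\quad0<\eta\le\eta_0n^2 .
\]
Corollary~1.6 of \cite{BMP} states that $\mu[x_1<-y\text{ or }x_N>4n^2+y]\le Ce^{-cy^{3/4}}$ for $0\le y\le n^2$. Gaussian concentration for $\mu$ covers larger $y$. So $M_0=1+(-x_1)_++(x_N-4n^2)_+$ has bounded moments. The same holds for the number of particles below $1$, which is at most $2M_0^2\,{\rm Im}\,\Sigma(i)$.

For an integer $1\le E\le3n^2$ take a smooth $f$ with $\one_{[1,E]}\le f\le\one_{[0,E+1]}$ and $|f'|,|f''|\le C$. Let $E'=\min(E,\eta_0n^2)$, and let $\chi$ be an even cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Apply the Cauchy--Pompeiu formula to the extension $[f(y)+i\eta f'(y)\chi(\eta)]\chi(\eta/E')$. Its $\bar\partial$ derivative is the sum of a term $O(\min(|\eta|,1))$ on two vertical strips of unit width, and a term $O(1/E')$ on $\{0\le y\le E+1,\ E'/2\le|\eta|\le E'\}$. Integrating against $C/|\eta|$ gives
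\[
\Big\|\sum_if(x_i)-\int f\rho\Big\|_q\le C\ln(2+E).
\]
Divide by $\sqrt E$ and sum the $q$-th powers over $E$, with $q>2$. We obtain a random variable $K\ge1$ with bounded moments such that
\[
\Big|\#\{i:x_i\le E\}-\int_0^E\rho\Big|\le K\sqrt E\qquad\text{for all }E\in[1,3n^2].
\]
Since $\rho(y)\asymp\sqrt y$ on $[0,3n^2]$, this gives $|x_k-\gamma_k|\le C(K+M_0)$ for $k\le\lceil N/2\rceil$. The other half follows by the symmetry $y\mapsto4n^2-y$. Hence $\|M\|_{L^q(\mu)}\le C$.

The function $M$ is $1$-Lipschitz. By the Lyons--Zheng decomposition \cite[Sec.~5.7]{FOT}, $M(x(t))-M(x(0))$ is, on $[0,2]$, a sum of increments of a forward and a backward martingale with bounded quadratic variations. This gives the bound on the supremum.

\subsection{Moments of $\Lambda$}

Fix an initial point and a large number $y$, and put $m=\min(N,\lceil y^{3/2}\rceil)$. Let $\bar x(t)$ solve \eqref{sde}. Let $x(t)$ have the same initial point and noise, and the additional drift $y/8$ on its first $m$ coordinates. On $[0,2]$ we have $u=x-\bar x\in\cK$ and $u_1\le y/4$. Suppose that the initial point is such that
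\[
\Omega_y=\Big\{\sup_{t\le2}M(\bar x(t))\le c_0y\Big\}
\]
has probability at least $3/4$, where $c_0\le1/4$ is chosen below. We claim that, with probability at least $1/2$, $\Omega_y$ holds and $u_1\ge c_1y$ on $[1,2]$, with $c_1>0$ independent of $c_0$.

If $m=N$ the perturbation is a translation, and the claim is immediate. Otherwise $y\le n^2$. Put $v_i=(x_i+y)^{-1}$ and $\Sigma=\sum_iv_i$. Then
\[
\cL\Sigma=\Big(\Sigma-n-\frac y{2n}\Big)\sum_iv_i^2+\Big(\frac2\beta-1\Big)\sum_iv_i^3+\frac\Sigma{2n}.
\]
Stop when $M(\bar x)$ exceeds $c_0y$. Until then $v_i\asymp(\gamma_i+y)^{-1}$ for both configurations. So $|\Sigma-n|\le C\sqrt y$ and $\sum_iv_i^j\le Cy^{3/2-j}$ for $j=2,3,4$, which gives $|\cL\Sigma|\le C$. The martingale parts of $\Sigma(x(t))$ and $\Sigma(\bar x(t))$ have quadratic variations $O(y^{-5/2})$, so both stay in $[-1,1]$ with probability at least $3/4$. On the intersection of this event with $\Omega_y$, It\^o's formula gives, for $1\le t\le2$,
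\[
Cy^{-1/2}u_1(t)\ge\Sigma(\bar x(t))-\Sigma(x(t))\ge\frac y8\int_0^t\sum_{i\le m}v_i^2\,dt'-C\ge c\sqrt y .
\]
This proves the claim.

Choose $c_0\le c_1/2$. For large $y$ the pushed process then stays above $w+1$ on $[1,2]$ with probability at least $1/2$. Its relative entropy with respect to the original process is at most $Cmy^2\le Cy^{7/2}$. The entropy inequality gives $\Lambda\le Cy^{7/2}$ at the chosen initial point. By Markov's inequality and the first part of the lemma, the initial points for which our assumption fails have $\mu$-measure at most $Cy^{-q}$, for every $q$. So $\Lambda$ has bounded moments.

\section{Derivation of Eq.~\eqref{ward}}\label{app:ward}

Let $\cD=\sum_iv_t(x_i)\partial_i$ and $b=-\nabla V$, and let $\partial_i^*=-\partial_i-\beta b_i$ be the adjoint of $\partial_i$ in $L^2(\mu)$. Primes on $v_i$ denote derivatives of $v_t$ at $x_i$. A direct computation of the commutator gives
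\[
[\partial_t+\cL,\cD]=-\frac2\beta\sum_i\partial_i^*v_i'\partial_i+\sum_i\Big[\partial_tv_i-\frac{v_i''}\beta-b_iv_i'+\frac{v_i}{2n}+\sum_{j\ne i}\frac{v_i-v_j}{(x_i-x_j)^2}\Big]\partial_i .
\]
Here $v_i'=-v_i^2$ and $v_i-v_j=(x_j-x_i)v_iv_j$. The singular terms in the bracket cancel, and it reduces to
\[
v_i^2\Big[\dot z_t+n-\frac{z_t}{2n}-\Sigma(z_t)+\Big(1-\frac2\beta\Big)v_i\Big].
\]
By the first identity in \eqref{char}, this is the quantity $\zeta_i$ of \eqref{zeta}. Since $(\partial_t+\cL-\one_IU)H^+=0$ and $\cD U=-Fv_1$, we get
\be\label{comm}
(\partial_t+\cL-\one_IU)\,\cD H^+=\frac2\beta\sum_i\partial_i^*\big(v_i^2\partial_iH^+\big)+\zeta\cdot\nabla H^+-\one_IFv_1H^+ .
\ee
By interior parabolic regularity this holds pointwise in $\WW$, for $t\notin\partial I$.

The function $\tilde H=gH^-$ solves $\partial_t\tilde H=(\cL-\one_IU)\tilde H$, with $\tilde H(0)=GH^-(0)$. Multiply \eqref{comm} by $\tilde H/Z_I$ and integrate over $\mu$ and over $t\in[0,r+T]$. Integrating by parts, and using $\cD H^+=0$ at $t=r+T$, we obtain \eqref{ward}.

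To justify the integrations by parts, insert the cutoff $\chi_K=\chi(V/K)$, where $\chi$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. It has compact support in $\WW$. The functions $\tilde H$, $v_i$ and $\nabla H^+$ are bounded, and $\nabla\tilde H$ is square integrable. So the additional terms vanish as $K\to\infty$, provided that $\mu[|\nabla\chi_K|^2+|\cL\chi_K|]\to0$.

Put $\sigma=\sum_{i<j}(x_i-x_j)^{-2}$. Up to polynomials in $x$, we have $|\nabla V|^2=2\sigma$ and $\cL V=2(\beta^{-1}-1)\sigma$. For $\beta>1$, $\sigma$ is $\mu$-integrable and the condition follows. For $\beta=1$, $\cL V$ is a polynomial, and $\mu[\sigma\one_{V\le2K}]=O(K)$ at fixed $N$, because on $\{V\le2K\}$ every gap is at least $e^{-O(K)}$. The term $|\nabla V|^2$ comes with a factor $K^{-2}$, so the condition holds in this case too.

\end{document}
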